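# Sufficient Fritz John conditions with a convexity defect

Claude

*Autonomous unpublished manuscript*

Craven's theorem on the sufficiency of the Fritz John conditions, for cone constraints in Banach spaces, is extended to problems whose convexity hypotheses hold only after a quadratic term of size $c$ has been added. A Fritz John point satisfying these hypotheses is a global minimizer, for every linear perturbation of the objective outside an exceptional set. This set is empty when $c=0$, and its measure is bounded explicitly when $c>0$. In $\mathbf R^n$, if the feasible set has Gaussian width $\ell$ and lies in a ball of radius $R$, the standard Gaussian measure of the exceptional set is at most $1-\exp(-c\ell-\frac12c^2R^2)$. When the feasible set is a convex body, the worst case over all objectives differs from $1-e^{-c\ell}$ by at most $2cR$, and has the order of $\min(1,c\ell)$, uniformly in the body and the dimension.

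## 1. Introduction

Craven [4], extending work of Gulati [7], proved that a Fritz John point is a minimizer if the objective is pseudoconvex and the nonlinear constraints are strictly convex with respect to cones. His spaces have any dimension, and his cones need not be polyhedral.

Convexity was later replaced by invexity [8, 5]. Martin [12] found a form of invexity which is equivalent to the global optimality of all Kuhn–Tucker points, but it does not indicate which nonconvex problems have that property. Lasserre [10] allowed nonconvex descriptions of a convex feasible set, and Bestuzheva and Hijazi [2] gave a boundary test in two dimensions. Vial [17], Polyak [13] and Uderzo [18] showed that some nonconvexity can be absorbed by the curvature of a strongly convex constraint set, such as a small ball. That argument is not available for a polytope. For almost all linear perturbations of smooth or semialgebraic problems, second-order conditions are known to behave well [15, 6], but these results are local.

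Here the feasible set need have no curvature, and the convexity hypotheses may fail by a quadratic term. The Fritz John conditions are then not always sufficient, and the question is how often they fail as the linear part of the objective varies. Theorem 1 gives a bound for any distribution of that linear part, and contains Theorems 1 to 3 of [4] as the case of zero defect. Theorem 2 evaluates the bound, and Theorem 3 applies it to nonconvex equality constraints in $\mathbf R^n$. Theorem 4 shows that the Gaussian bound is essentially attained on every convex body. For a positive defect, these results concern most objectives, and do not certify a prescribed one.

The nearest quantitative result known to the writer is the estimate of Beier and Vöcking [1] for the gap between the best two solutions of a binary program with random costs. The upper bound below combines sliding paraboloids (see Savin [14]) with an injective shift of the costs, as in Ta-Shma's proof of the isolation lemma [16]. The lower bound uses the Poisson representation of a Gibbs measure (see [11]).

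## 2. Preliminaries

Let $X,Y,Z,W$ be Banach spaces, $U\subset X$ an open set, and $S\subset Y$, $N\subset W$ closed convex cones, with dual cones $S^*,N^*$. Complex spaces are treated as real ones, by taking real parts of the objective and of all functionals. Let $f:U\to\mathbf R$, $g:U\to Y$ and $h:U\to Z$ have continuous linear maps as Gâteaux derivatives, and let $k:X\to W$ be continuous and affine. Assume that the feasible set
$$\Omega=\{x\in U:\ -g(x)\in S,\ h(x)=0,\ -k(x)\in N\}$$
is nonempty.

Fix a continuous linear map $J$ from $X$ into a separable real Hilbert space $H$. For $\xi\in H$ and $a\in X$, put
$$f_\xi(x)=f(x)-\langle\xi,Jx\rangle,\qquad q_a(x)=\tfrac12\|J(x-a)\|^2 .$$
The problem considered is

$(\mathrm P_\xi)\qquad$ minimize $f_\xi(x)$ subject to $x\in\Omega$.

Its Fritz John system at $a\in\Omega$ is

$(\mathrm F_\xi)\qquad rf_\xi'(a)+vg'(a)+wh'(a)+mk'(a)=0,\quad vg(a)=0,\quad mk(a)=0,$

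with $r\ge0$, $v\in S^*$, $w\in Z'$, $m\in N^*$. For a solution of this system, write $\psi=vg+wh+mk$. Then $\psi(a)=0$, and $\psi\le0$ on $\Omega$.

A real function $u$ is called *convex* (*strictly convex*) *at* $a$ if $u(x)-u(a)-u'(a)(x-a)$ is nonnegative (positive) for all $x\in\Omega\setminus\{a\}$. It is *pseudoconvex at* $a$ if $x\in\Omega$ and $u(x)<u(a)$ imply $u'(a)(x-a)<0$.

Let $c\ge0$. Call $a\in\Omega$ a *Fritz John point with defect* $c$ if $(\mathrm F_\xi)$ has a solution for which one of the following holds:

(A) $f_\xi+cq_a$ is pseudoconvex at $a$, and $\psi$ is convex at $a$, strictly so if $r=0$;

(B) $r>0$, and $f_\xi+r^{-1}\psi+cq_a$ is pseudoconvex at $a$.

The *exceptional set* $E_c$ consists of those $\xi\in H$ for which some such point is not a global minimizer of $(\mathrm P_\xi)$.

For a Borel probability measure $\mu$ on $H$, let $\mu^*$ be the outer measure. For nonempty $D\subset H$, define the *overlap* $\tau(\mu,D)$ as the supremum of $\nu(H)$ over the Borel measures $\nu$ such that
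$$\nu(B)\le\mu(B+z)\quad\text{for all Borel sets }B\text{ and all }z\in D .$$
The *Gaussian width* $\ell(D)$ is the supremum, over finite $D_0\subset D$, of $\mathbf E\max_{z\in D_0}\sum_i\eta_i\langle z,e_i\rangle$. Here $(e_i)$ is an orthonormal basis, and the $\eta_i$ are independent standard normal variables. The width is unchanged by translation of $D$.

Write $\gamma$ for standard Gaussian measure on $\mathbf R^n$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The next result collects the Cameron–Martin formula, the Poincaré inequality and the divergence identity (see [3]).

**THEOREM 0.** (i) *Let $K$ be an injective positive Hilbert–Schmidt operator on $H$, and $\mu$ the centred Gaussian measure with covariance $K^2$. There is a linear isometry $z\mapsto\hat z$ from $H$ onto a space of centred Gaussian variables in $L^2(\mu)$, such that*
$$\mu(B+Kz)=\int_B\exp(-\hat z-\tfrac12\|z\|^2)\,d\mu .$$

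(ii) *Let $V$ be a smooth function on $\mathbf R^n$ with bounded first and second derivatives, and put $\delta(y)=\langle y,\nabla V(y)\rangle-\Delta V(y)$. Then*
$$\operatorname{Var}_\gamma V\le\int|\nabla V|^2d\gamma,\qquad \int\delta\,d\gamma=0,\qquad \int\delta^2d\gamma=\int(|\nabla V|^2+\|V''\|_2^2)\,d\gamma .$$

## 3. Sufficient conditions with a defect

**THEOREM 1.** (i) *The set $E_0$ is empty.*

(ii) *Let $b>c\ge0$. There is a Borel set $G\subset H$, depending only on $f,\Omega,J$ and $b$, with these properties. If $\xi\in G$, then every Fritz John point $a$ with defect $c$ satisfies*
$$f_\xi(x)\ge f_\xi(a)+bq_a(x)\qquad(x\in\Omega).\tag{1}$$
*For every Borel probability measure $\mu$ on $H$, $\mu(G)\ge\tau(\mu,bJ(\Omega))$. Consequently*
$$\mu^*(E_c)\le1-\tau(\mu,bJ(\Omega)).$$

**REMARK.** Under the hypotheses of Theorem 1, 2 or 3 of [4], condition (A) holds with $c=0$ and $\xi=0$, because a nonzero element of a dual cone is positive on the interior of the cone. So (i) contains those theorems, without their closedness hypotheses. This part is elementary, and the contribution lies in (ii).

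**Proof.** It will first be shown that a Fritz John point $a$ with defect $c$ satisfies
$$f_\xi(x)+cq_a(x)\ge f_\xi(a)\qquad(x\in\Omega).\tag{2}$$
Assume (A), and suppose that (2) fails at $x$. Then $x\ne a$ and $f_\xi'(a)(x-a)<0$. Also $\psi'(a)(x-a)\le\psi(x)\le0$, the first inequality being strict if $r=0$. Hence $[rf_\xi'(a)+\psi'(a)](x-a)<0$, contrary to $(\mathrm F_\xi)$.

Under (B), the function $f_\xi+r^{-1}\psi+cq_a$ is stationary and pseudoconvex at $a$, so $a$ minimizes it on $\Omega$. Since $\psi\le0=\psi(a)$ there, (2) follows again. Taking $c=0$ proves (i).

To construct $G$, choose $x_1,x_2,\dots\in\Omega$ such that the pairs $(z_i,u_i)=(Jx_i,f(x_i))$ are dense in $\{(Jx,f(x)):x\in\Omega\}$. This is possible because $H\times\mathbf R$ is separable. For $i\le l$, let $G_{l,i}$ be the closed set of all $\xi$ such that
$$f_\xi(x_j)\ge f_\xi(x_i)+\tfrac b2\|z_j-z_i\|^2\qquad(j\le l).\tag{3}$$
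Put $G_l=\bigcup_{i\le l}G_{l,i}$, and let $G$ consist of the points lying in infinitely many $G_l$.

Substitute $\xi=y+bz_i$ in (3), and expand the square. It is found that $y+bz_i\in G_{l,i}$ exactly when the index $i$ minimizes
$$u_j-\langle y,z_j\rangle-\tfrac b2\|z_j\|^2\qquad(j\le l).$$
Assigning each $y$ to its first minimizing index gives a Borel partition $P_1,\dots,P_l$ of $H$, with $P_i+bz_i\subset G_{l,i}$.

The translates $P_i+bz_i$ are disjoint. Indeed, if $\xi$ lies in those with indices $i$ and $j$, then adding two instances of (3) gives $z_i=z_j$. Thus $\xi-bz_i\in P_i\cap P_j$, and $i=j$. Every measure $\nu$ allowed in the definition of $\tau(\mu,bJ(\Omega))$ therefore satisfies
$$\mu(G_l)\ge\sum_i\mu(P_i+bz_i)\ge\sum_i\nu(P_i)=\nu(H).$$
Since $\mu(G)\ge\limsup\mu(G_l)$, the stated bound for $\mu(G)$ follows.

Now let $\xi\in G$, and let $a$ satisfy (2). Restrict $l$ to an infinite set on which $\xi\in G_{l,i(l)}$, and write $y_l=z_{i(l)}$. Use (3), and then (2) at $x_{i(l)}$. For each $j$ and all $l\ge j$ this gives
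$$f_\xi(x_j)\ge f_\xi(a)-\tfrac c2\|y_l-Ja\|^2+\tfrac b2\|z_j-y_l\|^2 .\tag{4}$$
As $b>c$, the sequence $(y_l)$ is bounded. Let $d=\limsup\|y_l-Ja\|$. Given $\varepsilon>0$, choose $j$ with $\|z_j-Ja\|<\varepsilon$ and $f_\xi(x_j)<f_\xi(a)+\varepsilon$. Then (4) gives
$$b\,[\max(d-\varepsilon,0)]^2\le cd^2+2\varepsilon .$$
Letting $\varepsilon\to0$ shows that $d=0$. Passing to the limit in (4) proves (1) at each $x_j$, and so, by density, on $\Omega$. ∎

**THEOREM 2.** *Let $c>0$ and $z_0\in H$.*

(i) *Let $\mu$ and $K$ be as in Theorem 0. Suppose that $J(\Omega)\subset z_0+K(D)$, where $D$ has finite width and lies in the ball of radius $R$ about zero. Then*
$$\mu^*(E_c)\le1-\exp\left(-c\,\ell(D)-\tfrac12c^2R^2\right).$$

(ii) *Let $H=\mathbf R^n$, and let $\mu$ be uniform on the ball of radius $\sigma$ about zero. If $J(\Omega)$ lies in the ball of radius $R$ about $z_0$, then $\mu^*(E_c)\le ncR/\sigma$.*

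**Proof.** Let $b>c$. For (i), let $M$ be the supremum of $\hat z$ over a countable dense subset of $D$. Then $M$ is integrable, $\int M\,d\mu\le\ell(D)$, and $\hat z\le M$ almost everywhere for each $z\in D$. By Theorem 0, the measure
$$\nu_0=\exp(-bM-\tfrac12b^2R^2)\,\mu$$
satisfies $\nu_0(B)\le\mu(B+bKz)$ for $z\in D$. Hence $\nu(B)=\nu_0(B+bz_0)$ is allowed in the definition of $\tau(\mu,bJ(\Omega))$. By Jensen's inequality, its mass is at least $\exp(-b\ell(D)-\frac12b^2R^2)$.

For (ii), it may be assumed that $cR<\sigma$, and $b$ may be taken with $bR<\sigma$. Let $\nu$ be Lebesgue measure on the ball of radius $\sigma-bR$ about $-bz_0$, divided by the volume of the ball of radius $\sigma$. This measure is allowed, and its mass is $(1-bR/\sigma)^n\ge1-nbR/\sigma$.

In both cases, apply Theorem 1 and let $b$ decrease to $c$. ∎

**REMARKS.** Suppose that $U$ is convex, $f+cq_0$ is convex, $g$ is $S$-convex, and $h$ is affine. Then (A) holds, for every $\xi$, at every solution of $(\mathrm F_\xi)$ with $r>0$. If $g$ is strictly $S$-convex, it is enough that $(r,v)\ne0$. Outside $E_c$, all these Fritz John points are global minimizers.

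The bounds involve neither the cones nor the number of constraints. If $J$ has finite rank, only finitely many coefficients of the objective are perturbed, whatever the dimension of $X$.

Infinite rank is also covered. Let $X=H$, let $J$ be injective, positive and of trace class, and let $\Omega$ lie in the unit ball. Then (i) applies with $K=J^{1/2}$ and $D=K(\Omega)$, and $\ell(D)\le(\operatorname{tr}J)^{1/2}$.

## 4. Nonconvex equality constraints

Condition (B) permits a nonconvex $h$, but the defect then depends on the multiplier. A bound in terms of the data alone is obtained next. Take $X=H=\mathbf R^n$, and let $J$ be the identity.

**THEOREM 3.** *Let $U$ be convex, and let $g$ be $S$-convex on $U$. Suppose that*
$$C=\{x\in U:-g(x)\in S,\ -k(x)\in N\}$$
*lies in a ball of radius $R$. On $C$, let $\|f'\|\le\lambda$, and let $f'$ and $h'$ have Lipschitz constants $\alpha$ and $\beta$. Assume that, for each $a\in\Omega$, the set $h'(a)(C-a)$ contains the ball of radius $s>0$ about zero in $Z$. Given $\sigma>0$, put*
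$$c=\alpha+2\beta R(\lambda+\sigma)/s .$$
*Then, for all $\xi$ in the ball $|\xi|\le\sigma$ outside a subset of relative volume at most $ncR/\sigma$, every $a\in\Omega$ at which $(\mathrm F_\xi)$ has a solution with $(r,w)\ne0$ is a global minimizer of $(\mathrm P_\xi)$.*

**Proof.** For $z\in C$, convexity gives
$$[vg'(a)+mk'(a)](z-a)\le vg(z)+mk(z)\le0 .$$
So $(\mathrm F_\xi)$ implies
$$-wh'(a)(z-a)\le rf_\xi'(a)(z-a)\le2rR(\lambda+\sigma).$$
Taking the supremum over $z$ gives $s\|w\|\le2rR(\lambda+\sigma)$. Hence $r>0$ and $\alpha+\beta\|w\|/r\le c$.

Taylor's formula on the convex set $C$ now shows that $f_\xi+r^{-1}\psi+cq_a$ is convex at $a$. Thus (B) holds, and Theorem 2(ii) applies (or Theorem 1(i), if $c=0$). ∎

**REMARKS.** Let $C=x_0+tC_0$, where $C_0$ is a convex body with zero in its interior. Suppose that $f'$ and $h'$ are Lipschitz near $x_0$, that $h(x_0)=0$, and that $h'(x_0)$ is surjective. For feasible $a$, $h'(a)(x_0-a)=O(t^2)$, so $s$ may be taken proportional to $t$ when $t$ is small. Then $c$ stays bounded, and the exceptional fraction is $O(t)$. The sufficiency which Polyak [13] obtained on small balls thus persists on small copies of any convex body, apart from this fraction of objectives.

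The curvature of $h$ must be taken into account even for a linear objective. Let $f=x_2$, $h=x_2+x_1^2$, $g=x_1^2+x_2^2-1$, and $S=\mathbf R_+$. The origin is a Fritz John point with $r=1$, and $g$ is strictly convex in the chart $\varphi(\zeta)=(\zeta,-\zeta^2)$. Yet the origin maximizes $f$ on $\Omega$. In Theorem 4 of [4], pseudoconvexity should accordingly be required of $f\circ\varphi$, and not of $f$.

## 5. The size of the exceptional set

Again let $U=X=H=\mathbf R^n$, with $J$ the identity, and let $c>0$. Let $\Omega$ be any compact convex set with nonempty interior. Describe it by the single constraint $-k(x)=(x,1)\in N$, where $N$ is the cone generated by $\Omega\times\{1\}$. A local minimizer $a$ of $f_\xi$ on $\Omega$ then satisfies $(\mathrm F_\xi)$, with $r=1$ and $m(z,t)=f_\xi'(a)(z-ta)$.

Define $\Theta(\Omega,c)$ as the supremum of $\gamma^*(E_c)$, over all $f$ with Lipschitz derivative such that $f+\frac c2|x|^2$ is convex. For these $f$, every local minimizer of $(\mathrm P_\xi)$ is a Fritz John point with defect $c$.

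**THEOREM 4.** *Let $\Omega$ have width $\ell$, and lie in a ball of radius $R$. Then*
$$\left|\Theta(\Omega,c)-(1-e^{-c\ell})\right|\le2cR,\tag{5}$$
$$\tfrac14\min(1,c\ell)\le\Theta(\Omega,c)\le3\min(1,c\ell),\tag{6}$$
*and $\Theta(\Omega,c)/c\to\ell$ as $c\to0$.*

**REMARK.** For a ball, $\ell$ is asymptotic to $R\sqrt n$. More generally, along any sequence of bodies with $\ell/R\to\infty$ and $c\ell$ fixed, (5) gives the exact limit $1-e^{-c\ell}$.

The lower bounds depend on the following construction.

**LEMMA.** *Let $V$ be a smooth function on $\mathbf R^n$, whose Hessian $A(y)$ is everywhere positive definite, and whose gradient takes values in $\Omega$. Then*
$$\Theta(\Omega,c)\ge1-\int\det(I+2cA)^{-1/2}\,d\gamma .$$

**Proof.** Consider a family of pairs $(z_l,u_l)\in\operatorname{int}\Omega\times\mathbf R$, and write $s_l=u_l-\langle\xi,z_l\rangle$. Call $\xi$ a *near tie* if there are indices $i,j$ with
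$$s_i<s_j<s_l\quad(l\ne i,j),\qquad s_j-s_i<\tfrac c2|z_i-z_j|^2 .$$

*Step 1. For a finite family, the near ties have measure at most $\Theta(\Omega,c)$.* Put
$$\Lambda(y)=\max_l\{\langle y,z_l\rangle-u_l-\tfrac c2|z_l|^2\},$$
$$f^\varepsilon(x)=\max_y\{\langle x,y\rangle-\Lambda(y)-\tfrac\varepsilon2|y|^2\}-\tfrac c2|x|^2 .$$
The maximum over $y$ is the conjugate of a strongly convex function. It is therefore convex with Lipschitz gradient, so $f^\varepsilon$ is allowed in the definition of $\Theta$. Also $f^\varepsilon(z_l)\le u_l$ for each $l$.

Let $\xi$ be a near tie. At $y_0=\xi+cz_j$, the term of index $l$ in $\Lambda$ equals
$$-s_l-\tfrac c2|z_l-z_j|^2+\tfrac c2|z_j|^2 .$$
Hence the term $l=j$ is the only largest one, throughout an open neighbourhood $O$ of $y_0$. For $x=z_j+\varepsilon y$ with $y\in O$, the maximum defining $f^\varepsilon(x)$ is attained at $y$, and so
$$f^\varepsilon(x)=u_j+\tfrac c2|z_j|^2+\frac{|x-z_j|^2}{2\varepsilon}-\tfrac c2|x|^2 .$$
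It follows that, for small $\varepsilon$, the point
$$a_\varepsilon=z_j+\varepsilon y_0/(1-c\varepsilon)$$
lies in $\operatorname{int}\Omega$ and is a strict local minimizer of $f^\varepsilon_\xi$. As $\varepsilon\to0$, $f_\xi^\varepsilon(a_\varepsilon)\to s_j$, whereas $f_\xi^\varepsilon(z_i)\le s_i<s_j$. So $\xi$ is exceptional for $f^\varepsilon$ whenever $\varepsilon$ is small enough. The claim follows, because $\gamma^*$ is continuous along increasing sequences of sets.

*Step 2. A random family.* Put $V^\#(y)=\langle y,\nabla V(y)\rangle-V(y)$, which is at least $-V(0)$. For $\theta>0$, let $(y_l,u_l)$ be the points of a Poisson process on $\mathbf R^n\times\mathbf R$ with intensity
$$\exp\{(u-V^\#(y))/\theta\}\,\gamma(dy)\,du .$$
Set $z_l=\nabla V(y_l)$. These points are interior to $\Omega$, since $\nabla V$ is an open map.

Fix $\xi$, and change variables from $(y,u)$ to $(y,s)$, where $s=u-\langle\xi,\nabla V(y)\rangle$. The intensity becomes a constant multiple of $e^{s/\theta}ds\,\rho_\theta(dy)$. Here $\rho_\theta$ is the probability measure proportional to $e^{-d(y)/\theta}\gamma(dy)$, and
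$$d(y)=V(\xi)-V(y)-\langle\nabla V(y),\xi-y\rangle .$$
By the mapping and marking theorems [9], the numbers $e^{s_l/\theta}$ form a homogeneous Poisson process on $(0,\infty)$. The attached marks $y_l$ are independent with law $\rho_\theta$, and are independent of that process.

The ratio of the first point of such a process to the second is uniform on $(0,1)$. So the gap between the two smallest $s_l$ is exponential with mean $\theta$. The probability that $\xi$ is a near tie is therefore
$$1-\iint\exp\left(-\frac{c\,|\nabla V(y)-\nabla V(y')|^2}{2\theta}\right)\rho_\theta(dy)\,\rho_\theta(dy').\tag{7}$$

Near $\xi$,
$$d(y)=\tfrac12\langle A(\xi)(y-\xi),y-\xi\rangle+o(|y-\xi|^2).$$
Moreover $d$ increases along each ray from $\xi$, since the derivative of $d(\xi+te)$ is $t\langle A(\xi+te)e,e\rangle$. By Laplace's method, the law of $(y-\xi)/\sqrt\theta$ under $\rho_\theta$ tends, as $\theta\to0$, to the centred normal law with covariance $A(\xi)^{-1}$. Hence $(\nabla V(y)-\nabla V(y'))/\sqrt\theta$ tends in law to a centred normal vector with covariance $2A(\xi)$. So (7) tends to
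$$1-\det(I+2cA(\xi))^{-1/2}.$$

Now integrate with respect to $\gamma(d\xi)$, using dominated convergence and Fubini's theorem. For any $\varepsilon>0$, some realization of one of these processes has a set of near ties whose measure exceeds
$$1-\int\det(I+2cA)^{-1/2}d\gamma-\varepsilon .$$
A near tie of this countable family is a near tie of every subfamily containing its indices $i,j$. So some finite subfamily satisfies the same bound, and Step 1 completes the proof. ∎

**Proof of Theorem 4.** By translation, assume that $|z|\le R$ on $\Omega$. Theorem 2(i), with $K=I$, gives
$$\Theta\le1-\exp(-c\ell-\tfrac12c^2R^2).\tag{8}$$
The right side exceeds $1-e^{-c\ell}$ by at most $\min(1,\frac12c^2R^2)\le2cR$. This is one half of (5). Also (8) gives $\limsup_{c\to0}\Theta/c\le\ell$.

The width of a pair of points is their distance divided by $\sqrt{2\pi}$. So (8) also holds with $R=\sqrt{2\pi}\,\ell$, giving $\Theta\le c\ell+\pi(c\ell)^2$. Together with $\Theta\le1$, this proves the upper bound in (6).

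For the lower bounds, let $p(y)=\max_{z\in\Omega}\langle y,z\rangle$, and let $\eta$ have law $\gamma$. For $t>0$ put
$$V(y)=\mathbf E\,p(y+t\eta).$$
Since $\nabla p\in\Omega$ almost everywhere, $\nabla V$ takes values in $\Omega$.

The Hessian $A$ of $V$ is positive definite. Otherwise, for some $e\neq0$, the nonnegative measure $\partial_e^2p$ would have zero integral against a Gaussian density, and so would vanish. This would give $p(e)+p(-e)=0$, which is impossible because $\Omega$ has interior.

Integration by parts gives
$$A(y)=t^{-1}\mathbf E[\nabla p(y+t\eta)\,\eta^T].$$
Apply Bessel's inequality, and the inequality $\langle\nabla p,\eta\rangle\le p(\eta)$. These give
$$\|A\|_2\le R/t,\qquad 0\le\Delta V\le\ell/t .\tag{9}$$
Euler's identity $p(y)=\langle\nabla p(y),y\rangle$ yields
$$V=\langle y,\nabla V\rangle+t^2\Delta V=\delta+(1+t^2)\Delta V,$$
with $\delta$ as in Theorem 0. By homogeneity, $\int V\,d\gamma=\ell\sqrt{1+t^2}$. Theorem 0(ii) and (9) now give
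$$\int\Delta V\,d\gamma=\frac{\ell}{\sqrt{1+t^2}},\qquad
(\operatorname{Var}_\gamma\Delta V)^{1/2}\le\frac{R+R\sqrt{1+t^{-2}}}{1+t^2}\le\frac{2R}t .\tag{10}$$

Since $\log(1+x)\ge x-\frac12x^2$ for $x\ge0$,
$$\tfrac12\log\det(I+2cA)\ge c\,\Delta V-c^2R^2/t^2 .$$
The left side is nonnegative. On $[0,\infty)$, the function $e^{-x}$ decreases, and its first two derivatives are bounded by $1$ in modulus. With (10), it follows that
$$\int\det(I+2cA)^{-1/2}d\gamma\le\int e^{-c\Delta V}d\gamma+\frac{c^2R^2}{t^2}
\le\exp\left(-\frac{c\ell}{\sqrt{1+t^2}}\right)+\frac{3c^2R^2}{t^2}.$$
For $x,\kappa\ge0$, $e^{-x}-e^{-(1+\kappa)x}\le\kappa xe^{-x}\le\kappa/e$. Taking $\kappa=\sqrt{1+t^2}-1\le t^2/2$ bounds the last exponential by $e^{-c\ell}+t^2/(2e)$. Choose $t^2=4cR$. The Lemma then gives
$$\Theta\ge1-e^{-c\ell}-\left(\tfrac2e+\tfrac34\right)cR,$$
which completes (5).

Finally, $\det(I+2cA)\ge1+2c\Delta V$. So, for every $t>0$,
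$$\Theta\ge\int\chi(c\,\Delta V)\,d\gamma,\qquad\text{where }\chi(x)=1-(1+2x)^{-1/2}.$$
The function $\chi$ is concave and increasing, with $\chi(0)=0$ and $\chi'(0)=1$. For $t=1$, (9) and (10) therefore give
$$\Theta\ge\chi(c\ell)/\sqrt2\ge\chi(1)\min(1,c\ell)/\sqrt2\ge\tfrac14\min(1,c\ell).$$
For fixed $t$, dominated convergence gives $\liminf_{c\to0}\Theta/c\ge\ell/\sqrt{1+t^2}$. Letting $t\to0$ proves the last assertion. ∎

**REMARK.** For a box, the bound of Theorem 1 is attained exactly in the limit as $b$ decreases to $c$. Let $\Omega=\prod_i[-l_i,l_i]$ and $f=-\frac c2|x|^2$. If $0<|\xi_i|<cl_i$ for some $i$, then both ends of the $i$th interval are local minimizers in that coordinate, with different values. Hence $\xi\in E_c$.

On the other hand, let $\phi$ be the standard normal density. The measure with density $\prod_i\phi(|y_i|+bl_i)$ is allowed in the definition of $\tau(\gamma,b\Omega)$. The two estimates agree in the limit, and
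$$\Theta(\Omega,c)=1-\prod_i\mathbf P(|\eta_1|\ge cl_i).$$
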